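# The optimal probability of universality for online portfolios with short selling in bounded i.i.d. markets

Claude

*Autonomous unpublished manuscript*

**Keywords:** Portfolio optimization; Online portfolio; Short selling; Ruin probability; Lower bound

## Abstract

A strategy that sells short can be ruined, so it may be universal only with some probability. We study the supremum of the probabilities that randomized strategies can guarantee. The relative prices of $m$ stocks are i.i.d. with an unknown law on $[1-\delta,1+\delta]^m$, and the log-optimal portfolio has returns bounded away from zero. If the investor knows only a bound $L$ on the leverage of that portfolio, the optimal probability is 1 for $\delta L\le1$ and 0 otherwise. If the investor knows only a positive floor under its returns, the optimal probability is exactly $1/(m-1)$. If both are known, it is at least $2/m$, and it is asymptotic to $2/m$ as $\delta L/\sqrt m\to\infty$. For a fixed floor and $\delta L$ between a large constant and $m^{1/4}$, it has order $1/((\delta L)^2\ln m)$.

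## 1. Introduction

An online portfolio strategy reallocates wealth in every period using past prices. Following Cover (1991), it is called universal if its growth rate matches that of the best constant rebalanced portfolio (BCRP) in hindsight. When prices are positive and short selling is forbidden, an early error has no effect on the long-run growth rate. With short selling, one error can remove all the capital.

The usual remedy is to allow only portfolios that survive every price movement in a known band. This also restricts the benchmark, since the BCRP may use much more leverage. Zhong et al. (2024) aim higher. Their distributed mean reversion (DMR) strategy may use any weights that sum to one, and they state that each of its trading machines is universal. Their argument uses bounded prices and a BCRP whose returns stay away from zero.

This raises three questions: (1) can any strategy be universal under such conditions alone; (2) what is gained if the constants in the conditions are known; and (3) how much do additional trading machines help?

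We answer them for i.i.d. markets in a known band $[1-\delta,1+\delta]^m$. Let $\rho\in(0,1)$ be a floor under the one-period returns of the log-optimal portfolio, and let $L$ bound its $\ell_1$-norm. Table 1 gives the supremum, over all strategies, of the worst-case probability of being universal.

**Table 1.** Optimal probability of universality.

| Known to the investor | Range | Probability | Theorem |
|---|---|---|---|
| $L$ only | $\delta L\le 1$ | $1$ (classical) | 5.1 |
| $L$ only | $\delta L>1$ | $0$ | 5.1 |
| $\rho$ only | all $m\ge2$ | $1/(m-1)$ | 5.2 |
| $\rho$ and $L$ | $\delta L/\sqrt m\to\infty$ | $(1+o(1))\,2/m$ | 5.3(a) |
| $\rho$ and $L$ | $769\le\delta L\le m^{1/4}$, $\rho$ fixed | $\Theta\big(1/((\delta L)^2\ln m)\big)$ | 5.3(b) |

The impossibility results cover every strategy, so no choice of stock network or step size avoids them. We also treat an investor who seeks only a share $\theta$ of the extra growth offered by short selling. The values $1/(m-1)$ and $2/m$ then become $1/(1+\theta(m-2))$ and $2/(2+\theta(m-2))$. Finally, when only $\rho$ is known and $n$ machines keep separate accounts, the optimal probability that one of them is universal is $\min\{1,n/(m-1)\}$.

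The values for a known floor have a specific cause. The investor cannot tell whether stocks that have so far moved together will continue to do so, as with a peg or a trading suspension. There can be $m-2$ such surprises. If the dimension of the price movements is also known, the optimal probability returns to 1.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 constructs the strategies, Section 5 proves the matching impossibility results, and Section 6 concludes.

## 2. Preliminaries

Fix $m\ge2$ and $\delta\in(0,1)$. A *market* is a probability law $P$ on $X=[1-\delta,1+\delta]^m$. The relative price vectors $x(1),x(2),\dots$ are independent with law $P$. As in Zhong et al. (2024), let
$$\Delta_m^2=\{b\in\mathbb R^m: b\cdot\mathbf 1=1\},\qquad \Delta_m^1=\{b\in\Delta_m^2:b\ge0\}.$$

A *strategy* chooses $b(t)\in\Delta^2_m$ as a measurable function of $x(1),\dots,x(t-1)$ and an independent random seed. Its leverage is unrestricted. It is *ruined* in period $t$ if $b(t)\cdot x(t)\le0$. Until then its wealth is $S(T)=\prod_{t\le T}b(t)\cdot x(t)$. The BCRP wealth $S^*(T)$ is the supremum of this product over constant portfolios in $\Delta_m^2$ that are not ruined by period $T$.

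Put $W(b)=\mathbb E\ln(b\cdot x)$, with $\ln y=-\infty$ for $y\le 0$. Let $W^*$ and $W^+$ be the suprema of $W$ over $\Delta_m^2$ and $\Delta_m^1$.

For $0<\rho<1$ and $1\le L\le\infty$, let $\mathcal P(\rho,L)$ be the set of markets in which $W^*$ is attained by some $b^*$ satisfying
$$b^*\cdot x\ge\rho\quad\text{a.s.},\qquad \|b^*\|_1\le L .$$
Write $\mathcal P(0,L)=\bigcup_{\rho>0}\mathcal P(\rho,L)$. Thus $\rho=0$ means that a floor exists but is unknown, and $L=\infty$ means that no leverage bound is known.

For $0<\theta\le1$, put $W_\theta=\theta W^*+(1-\theta)W^+$ and define
$$E_\theta=\Big\{\text{never ruined, and }\liminf_{T\to\infty}\tfrac1T\ln S(T)\ge W_\theta\Big\},$$
$$U_\theta(\rho,L)=\sup_{\text{strategies}}\ \inf_{P\in\mathcal P(\rho,L)}\Pr\nolimits_P(E_\theta).$$

Lemma 4.1 shows that $\frac1T\ln S^*(T)\to W^*$ a.s. Hence $E_1$ is, up to a null set, the event that the strategy survives and $\limsup\frac1T[\ln S^*(T)-\ln S(T)]\le0$. We call this event *universality*. Norms without a subscript are Euclidean.

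## 3. Literature review and related work

### 3.1. Online portfolio strategies with short selling

For $K$ assets with nonnegative relative prices, Cover's strategy earns at least $(T+1)^{-(K-1)}$ times the wealth of every long-only constant portfolio (Cover & Ordentlich, 1996). Morvai (1992) proved growth optimality of a long-only empirical rule in i.i.d. markets.

The closest earlier results on short selling are those of Cover and Ordentlich (1998) and Vovk and Watkins (1998). They restrict positions or price movements so that bankruptcy is excluded in advance. Horváth and Urbán (2012) and Uziel and El-Yaniv (2017) impose such restrictions in stochastic markets, and Xu and Cui (2026) study bankruptcy-proof portfolios in stochastic portfolio theory. This approach gives the first row of Table 1. We know of no earlier determination of the optimal probability beyond that range.

### 3.2. The distributed mean reversion strategy

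Each DMR machine averages its neighbors' portfolios, takes a gradient step and projects onto $\Delta_m^2$. The proof of Theorem 4.3 of Zhong et al. (2024) uses bounded prices and a bounded $b^*$, and divides by $\inf_t b^*\cdot x(t)$. These conditions motivate the classes $\mathcal P(\rho,L)$.

Their analysis also uses a uniform gradient bound. On $\Delta_m^2$ this does not follow from bounded prices, because $x/(b\cdot x)$ diverges near ruin. We do not assume such a bound. Nor do we impose their zero-drift Gaussian model, since a nondegenerate Gaussian law lies in no band. Our results concern what can be guaranteed over bounded i.i.d. markets.

### 3.3. Learning when mistakes are costly

Several of our tools come from other fields.

- Hiding a rare event in a distribution goes back at least to Bahadur and Savage (1956).
- Guessing which of a learner's conjectures will be its last is familiar from probabilistic and team inference (see Pitt & Smith, 1988). Our entry weights are those of the one-unit magician problem of Alaei (2014).
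- Counting errors by increases in dimension follows the closure algorithm (Helmbold et al., 1990). Counting them by entropy follows Littlestone (1988) and Warmuth et al. (2006).
- Lemma 5.2(b) is a simple case of known results on random polytopes (Litvak et al., 2005). Proposition 4.1 uses the standard follow-the-leader argument (see Hazan et al., 2007).

## 4. Model setup

In this section the floor $\rho>0$ is known. We first show that it lets the investor certify a portfolio against all price movements in the span of those already observed. We then decide at random when to start using the certificate.

### 4.1. Confidence sets on the observed span

Let $u=\mathbf 1/m$, $H=\{v:v\cdot\mathbf 1=0\}$, $\bar x=u\cdot x$ and $r=x-\bar x\mathbf 1\in H$. Then $\|r\|\le R:=\delta\sqrt m$, and $(u+v)\cdot x=\bar x+v\cdot r$ for $v\in H$.

Let $V_t$ be the span of $r(1),\dots,r(t)$, and let $V$ be the span of the support of $r$. Their orthogonal projections are $\Pi_t$ and $\Pi$. Put $v^*=b^*-u$ and $v^\circ=\Pi v^*$.

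Let $\psi(y)=\ln y$ for $y\ge\rho/2$, continued by its tangent line for $y<\rho/2$. This function is concave and $(2/\rho)$-Lipschitz, and $\psi\ge\ln$. Define
$$F_t(v)=\frac1t\sum_{s\le t}\psi\big(\bar x(s)+v\cdot r(s)\big),\qquad C_t=\{v\in V_t:\|\nabla F_t(v)\|\le\lambda t^{-1/4}\}.$$

**Lemma 4.1.** *For each $\eta>0$ there is $\lambda=\lambda(m,\delta,\rho,\eta)$ such that the following hold for every $P\in\mathcal P(\rho,\infty)$.*

*(a) The event $G=\{\Pi_tv^*\in C_t\text{ for all }t\ge1\}$ has probability at least $1-\eta$.*

*(b) Almost surely, $V_t=V$ and $F_t$ has a maximizer on $V$ for all large $t$. Moreover,*
$$\sup_{v\in C_t}\|v-v^\circ\|\to0,\qquad \tfrac1t\ln S^*(t)\to W^*.$$

**Proof.** Let $F(v)=\mathbb E\psi(\bar x+v\cdot r)$. Within distance $\rho/(2R)$ of $v^*$ we have $F(v)=W(u+v)$. Optimality of $b^*$ therefore gives
$$\mathbb E\,\frac{r}{b^*\cdot x}=0.\tag{1}$$

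So $\nabla F_t(\Pi_tv^*)=\nabla F_t(v^*)$ is an average of independent centered vectors of norm at most $R/\rho$. By Hoeffding's inequality in each coordinate,
$$\Pr(G^c)\le\sum_{t\ge1}2m\exp\Big(-\frac{\lambda^2\rho^2\sqrt t}{2mR^2}\Big).$$
This is at most $\eta$ for large $\lambda$, proving (a).

The vector $r$ leaves any proper subspace of $V$ with positive probability, so eventually $V_t=V$. The Hessian of $F$ at $v^\circ$ is $-\mathbb E[rr^\top/(b^*\cdot x)^2]$, which is negative definite on $V$. Thus $v^\circ$ is the unique maximizer of the concave function $F$ on $V$. By the strong law and the Lipschitz bound, $F_t\to F$ uniformly on compact sets, a.s.

Fix $e>0$. There is $\gamma>0$ such that, for large $t$, we have $F_t\le F_t(v^\circ)-\gamma$ on the sphere of radius $e$ about $v^\circ$ in $V$. For $v\in V$ on or outside this sphere, concavity gives
$$\frac\gamma e\|v-v^\circ\|\le F_t(v^\circ)-F_t(v)\le\|\nabla F_t(v)\|\,\|v-v^\circ\|.$$
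So $F_t$ attains its maximum inside the sphere, and $C_t$ eventually lies inside it.

Finally, $\psi\ge\ln$, with equality on the returns of portfolios near $u+v^\circ$. Hence $\frac1t\ln S^*(t)=\max_VF_t$ for large $t$, and this tends to $F(v^\circ)=W^*$. ∎

### 4.2. Delayed entry online portfolio strategy

Fix $\eta\in(0,1/2)$. Call time $t$ *ready* if $V_t\neq\{0\}$, the function $F_t$ has a maximizer on $V_t$, and $C_t$ lies within distance $\rho/(2R)$ of the maximizer $\hat v_t$ of least norm.

Each rule below specifies a candidate portfolio $\tilde b(t+1)$, a counter $k_t$, and constants $N$ and $q_0$.

**Rule I.** At ready times take $\tilde b(t+1)=u+\hat v_t$, and otherwise take $u$. Set $k_t=\max\{\dim V_t-1,0\}$, $N=m-2$ and $q_0=1$.

**Rule II** ($L$ known). Follow Rule I, but at ready times add $(L/\eta)w_t$ to the candidate. Here $w_t$ is a fresh standard Gaussian vector in $H\cap V_t^\perp$. Set $q_0=1/2+\eta$.

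**Rule III** ($L$ known). Let $Q_t$ be the set of $b\in\Delta_m^2$ with $\|b\|_1\le L$ such that
$$b\cdot x(s)\ge\rho\quad\text{and}\quad\Pi_s(b-u)\in\overline{\operatorname{conv}}\,C_s\qquad(1\le s\le t).$$
Among probability vectors $z=(z^+,z^-)\in\mathbb R^{2m}$ with $L(z^+-z^-)\in Q_t$, let $z_t$ have the largest entropy. Take $\tilde b(t+1)=L(z_t^+-z_t^-)$, or $u$ if $Q_t$ is empty. Let $k_t$ count the periods $s\le t$ with $\tilde b(s)\cdot x(s)\le0$. Set $N=\lfloor2(\delta L/\rho)^2\ln(2m)\rfloor$ and $q_0=1$.

> **Algorithm 1: Delayed entry.**
>
> **Input:** the share $\theta$ and one of Rules I–III.
>
> 1. Put $q=\theta q_0$ and $c=1/(1+qN)$.
> 2. Draw $\kappa$ with $\Pr(\kappa=0)=c$ and $\Pr(\kappa=j)=cq$ for $1\le j\le N$.
> 3. For $t=0,1,\dots$, draw an independent Bernoulli($\theta$) variable $\xi_{t+1}$. If $k_t\ge\kappa$ and $\xi_{t+1}=1$, hold $\tilde b(t+1)$. Otherwise hold a maximizer of $\sum_{s\le t}\ln(b\cdot x(s))$ over $\Delta_m^1$.

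### 4.3. Convergence analysis

We first bound the probability of success and then give a convergence rate.

**Theorem 4.1.** *For $0<\rho<1$, $0<\theta\le1$ and $1\le L<\infty$,*
$$U_\theta(\rho,\infty)\ge\frac1{1+\theta(m-2)},$$
$$U_\theta(\rho,L)\ge\max\Big\{\frac2{2+\theta(m-2)},\ \frac1{1+2\theta(\delta L/\rho)^2\ln(2m)}\Big\}.$$

**Proof.** Fix a market path in $G$, outside a null set. The counter is then deterministic, starts at 0 and increases by at most one per period. We claim that each rule has the following properties.

(i) $k_t\le N$ for all $t$.

(ii) The candidate $\tilde b(t+1)$ has a positive return if $k_{t+1}=k_t$. Otherwise its return is nonpositive with probability at most $q_0$, independently over periods.

(iii) $\Pi(\tilde b(t)-u)\to v^\circ$.

*Rules I and II.* Property (i) holds because $\dim H=m-1$, and (iii) follows from Lemma 4.1(b). For (ii) it suffices to consider a ready time. Write $x=x(t+1)$, $r=r(t+1)$ and $r^\perp=r-\Pi_tr$, and put $w_t=0$ under Rule I. Then
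$$\tilde b(t+1)\cdot x=b^*\cdot x+(\hat v_t-\Pi_tv^*)\cdot r+\big((L/\eta)w_t-v^*\big)\cdot r^\perp,$$
where the term in $w_t$ is absent under Rule I.

On $G$, the first two terms sum to at least $\rho/2$. So ruin requires $r^\perp\ne0$, in which case the counter increases. Under Rule II we have $\|v^*\|\le\|b^*\|\le L$, so ruin also requires $w_t\cdot r^\perp<\eta\|r^\perp\|$. This has probability at most $1/2+\eta$.

*Rule III.* The sets $Q_t$ are convex, compact and decreasing, and they contain $b^*$. Property (ii) holds by definition, and (iii) follows from Lemma 4.1(b).

Entropy is 1-strongly concave in the $\ell_1$-norm, by Pinsker's inequality. Since $z_t$ maximizes it over a convex set containing $z_{t+1}$, it drops by at least $\frac12\|z_{t+1}-z_t\|_1^2$ from $z_t$ to $z_{t+1}$. If the counter increases in period $t+1$, then
$$\rho\le\big(\tilde b(t+2)-\tilde b(t+1)\big)\cdot\big(x(t+1)-\mathbf 1\big)\le\delta L\|z_{t+1}-z_t\|_1 .$$
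Each increase thus costs at least $\rho^2/(2\delta^2L^2)$ of entropy. Entropy lies in $[0,\ln(2m)]$, which proves (i).

*Survival.* Let $k=\lim k_t$, and let $\Omega$ be the event that $G$ holds, $\kappa\le k$ and ruin never occurs. If $\kappa=j\le k$, there are at most $k-j$ periods in which ruin is possible. In each it has probability at most $q$, independently. So the conditional probability of $\Omega$ is at least
$$c(1-q)^k+\sum_{j=1}^kcq(1-q)^{k-j}=c .$$
Hence $\Pr(\Omega)\ge(1-\eta)c$.

*Growth.* Let $b^+$ maximize $W$ over $\Delta_m^1$. There $W$ is a strictly concave function of $\Pi(b-u)$. By the uniform strong law, the projections of the long-only empirical maximizers converge to that of $b^+$. Together with (iii), this gives, a.s. on $\Omega$,
$$\ln\big(b(t)\cdot x(t)\big)=\xi_t\ln\big(b^*\cdot x(t)\big)+(1-\xi_t)\ln\big(b^+\cdot x(t)\big)+o(1).$$
The strong law yields $\frac1T\ln S(T)\to W_\theta$. Letting $\eta\to0$ in each rule proves the three bounds. ∎

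**Proposition 4.1.** *Let $\theta=1$ and use Rule I or II. Almost surely on $\Omega$,*
$$\tfrac1T\big[\ln S^*(T)-\ln S(T)\big]=O\big(\tfrac{\ln T}{T}\big),$$
*with a constant that depends on the market and the realization.*

**Proof.** If $V=\{0\}$, all portfolios have the same wealth. Otherwise, for large $t$, the strategy earns the return of $u+\hat v_t$ in period $t+1$, and $\ln S^*(t)=tF_t(\hat v_t)$.

The empirical mean of $rr^\top$ converges to a matrix that is positive definite on $V$. So for some $\omega>0$, the function $F_t$ is eventually $\omega$-strongly concave on the ball of radius $\rho/(2R)$ about $v^\circ$ in $V$. With $y=\|\hat v_{t+1}-\hat v_t\|$, we obtain for large $t$
$$0\le\ln\frac{S^*(t+1)}{S^*(t)}-\ln\big(b(t+1)\cdot x(t+1)\big)\le\frac{2Ry}\rho-\frac{\omega ty^2}2\le\frac{2R^2}{\omega\rho^2t}.$$
Summing over $t$ completes the proof. ∎

## 5. Lower bound analysis using constructed markets

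Fix any strategy, and let $\alpha(P)$ be its probability of never being ruined in the market $P$. We build a sequence of markets along which $\alpha$ falls by a fixed amount at each step.

### 5.1. The effect of a rare event

A successful strategy must hold leveraged portfolios in a definite fraction of periods. The next lemma shows that a sufficiently rare event catches it holding one.

**Lemma 5.1.** *Let $P\in\mathcal P(0,\infty)$ have finite support, and suppose $\Pr_P(E_\theta)\ge c$. Let $B\subset\Delta_m^2$ be a Borel set on which $W\le w$, for a real number $w<W_\theta$. Put*
$$\phi=\frac{W_\theta-w}{W^*-w}.$$
*For every $\gamma>0$ and all sufficiently small $\varepsilon>0$, there is a finite measure $\mu$ on $\Delta_m^2\setminus B$, of mass at least $c\phi-\gamma$, such that every law $\nu$ on $X$ satisfies*
$$\alpha\big((1-\varepsilon)P+\varepsilon\nu\big)\le\alpha(P)+\gamma-\int\nu\{x:b\cdot x\le0\}\,d\mu(b).\tag{2}$$

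**Proof.** Run the strategy in the market $P$, and let $A_T$ count the periods $t\le T$ with $b(t)\notin B$.

*Step 1: $\liminf A_T/T\ge\phi$ a.s. on $E_\theta$.* Let $\pi$ be the smallest mass of an atom of $P$. Call $b$ solvent if its return is positive at every atom. Each insolvent choice causes ruin with conditional probability at least $\pi$. So, almost surely, a strategy that is never ruined makes only finitely many such choices.

By (1), $\mathbb E[b\cdot x/b^*\cdot x]=1$ for every $b\in\Delta_m^2$. A solvent $b$ therefore has $b\cdot x\le b^*\cdot x/\pi\le e^K$ at every atom, for a constant $K\ge0$. Choose $K'>0$ with $K-\pi K'\le w$. Define
$$Y_t=\max\{\ln(b(t)\cdot x(t)),-K'\}$$
if $b(t)$ is solvent, and $Y_t=w$ otherwise.

Given the seed and the past, $Y_t$ has mean $W(b(t))$ if $b(t)$ is solvent and the truncation affects no atom. In all other cases its mean is at most $w$. The strong law for bounded martingale differences now gives, a.s. on survival,
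$$\ln S(T)\le\sum_{t\le T}Y_t+O(1)\le wT+(W^*-w)A_T+o(T).$$
This proves Step 1.

*Step 2: adding the rare event.* Let $D$ be independent of everything else, with $\Pr(D=t)=\varepsilon(1-\varepsilon)^{t-1}$. Let $I$ be the event of no ruin before period $D$. Then $\Pr(I)\to\alpha(P)$ as $\varepsilon\to0$. Define
$$\mu(\cdot)=\Pr\big(I,\ b(D)\notin B,\ b(D)\in\cdot\,\big).$$

Conditionally on the seed and the market path,
$$\Pr\big(b(D)\notin B\big)=\varepsilon^2\sum_{T\ge1}(1-\varepsilon)^{T-1}A_T .$$
Since $\varepsilon^2\sum_TT(1-\varepsilon)^{T-1}=1$, the lower limit of this expression as $\varepsilon\to0$ is at least $\liminf A_T/T$. Also $E_\theta\subset I$. By Step 1 and Fatou's lemma, $\mu$ has mass at least $c\phi-\gamma$ for small $\varepsilon$.

To generate the mixed market, replace each draw from $P$ by a draw from $\nu$ with probability $\varepsilon$, independently. Take $D$ to be the first replaced period. The strategy chooses the same portfolios in both markets up to and including period $D$. Surviving in the mixed market requires both $I$ and a positive return in period $D$. This gives (2). ∎

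### 5.2. Unknown floor

**Theorem 5.1.** *For every $m\ge2$, we have $U_1(0,L)=1$ if $L\le1/\delta$, and $U_1(0,L)=0$ if $L>1/\delta$.*

**Proof.** Let $L\le1/\delta$. Every portfolio in the polytope $\{b\in\Delta_m^2:\|b\|_1\le L\}$ has $b\cdot x\ge1-\delta L\ge0$. Apply Cover's strategy to the vertices of this polytope, treated as assets. By the bound in Section 3.1, its wealth is positive and within a polynomial factor of that of $b^*$. So $E_1$ holds a.s.

Now let $L>1/\delta$. By monotonicity we may assume $L<\infty$. Use price vectors $x=(1+y,1-y,\dots,1-y)$ with $|y|\le\delta$. The return of $b$ is $1+\ell y$, where $\ell=2b_1-1$. Each $\ell\ge1$ is realized by a portfolio of $\ell_1$-norm $\ell$.

Suppose a strategy has $\Pr_P(E_1)\ge c>0$ throughout $\mathcal P(0,L)$. Let $P_0$ give $y=1/(2L)$ probability $3/4$ and $y=-1/(2L)$ probability $1/4$. Its optimal value of $\ell$ is $\ell_0=L$.

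Suppose $P_j$ has finite support, includes the atoms of $P_0$, and has optimum $\ell_j\in(1/\delta,L]$. Choose $\ell'\in(1/\delta,\ell_j)$ and let $B=\{\ell<\ell'\}$. The growth rate is strictly concave in $\ell$, so Lemma 5.1 applies with $w$ equal to its value at $\ell'$ and $\phi=1$.

Let $\nu$ be the point mass at $y=-1/\ell'$. It ruins every portfolio outside $B$. For small $\varepsilon$, the market $P_{j+1}=(1-\varepsilon)P_j+\varepsilon\nu$ therefore satisfies
$$\alpha(P_{j+1})\le\alpha(P_j)-c/2.$$

The growth rate in $P_{j+1}$ tends to $-\infty$ as $\ell\uparrow\ell'$. For small $\varepsilon$ its derivative at $1/\delta$ is positive. So its optimum lies in $(1/\delta,\ell')$. Its support is finite, so $P_{j+1}\in\mathcal P(0,L)$ and the induction continues. Eventually $\alpha(P_j)<0$, a contradiction. ∎

In particular, fix any network rule and step sizes for DMR. There are bounded i.i.d. markets, with a bounded log-optimal portfolio and a positive floor, in which DMR is universal with arbitrarily small probability.

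### 5.3. Market descriptions for a known floor

The crashes used above force the floor toward zero. To preserve a fixed floor, we pair each new crash with a new hedge, which protects the log-optimal portfolio but is unknown to the investor.

The hedges are the rows $M_1,\dots,M_d$ of a matrix $M\in[-1,1]^{d\times(m-2)}$. Say that $M$ has *cost* $\Gamma$ if every $y\in[-1,1]^d$ equals $Mh$ for some $h$ with $\|h\|_1\le\Gamma$. Necessarily $\Gamma\ge1$.

**Lemma 5.2.** *Let $m\ge3$.*

*(a) There is a matrix with $d=m-2$ rows and cost $\sqrt{2d}$.*

*(b) If $k,s$ are positive integers with $m-2>11^sks\ln(9k)$, there is a matrix with $d=ks$ rows and cost $4\sqrt k$.*

**Proof.** For (a), take the Hartley matrix $M_{ij}=\cos(2\pi ij/d-\pi/4)$. It satisfies $MM^\top=(d/2)I$. For $y\in[-1,1]^d$ this gives $\|M^{-1}y\|_1\le\sqrt d\,\|M^{-1}y\|\le\sqrt{2d}$.

For (b), fill $M$ with independent random signs. Fix $z\in\mathbb R^d$ with $\|z\|_1=1$, and split it into $s$ blocks of length $k$. A random signed sum of a block $z'$ has second moment $\|z'\|^2$ and fourth moment at most $3\|z'\|^4$. By the Paley–Zygmund inequality and symmetry, it is at least $\|z'\|/2\ge\|z'\|_1/(2\sqrt k)$ with probability at least $3/32>1/11$.

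Each column therefore has inner product at least $1/(2\sqrt k)$ with $z$ with probability at least $11^{-s}$. The unit $\ell_1$-sphere has a $1/(4\sqrt k)$-net of size at most $(1+8\sqrt k)^d\le(9k)^d$. Since $(9k)^d\exp(-(m-2)11^{-s})<1$, some $M$ has such a column for every point of the net.

For this matrix, $4\sqrt k\,\|M^\top z\|_\infty\ge\|z\|_1$ for all $z$. The two sides are the support functions of $\{Mh:\|h\|_1\le4\sqrt k\}$ and $[-1,1]^d$. So the first set contains the second. ∎

Fix a matrix of cost $\Gamma$ and a number $p\in(0,1/6)$. Put
$$\beta=\frac{1-\rho}2,\qquad a=\frac\delta{2\Gamma},\qquad \ell_0=\frac1{ap},\qquad\sigma=\frac\beta{\ell_0},\qquad\varepsilon_0=\frac{p\beta^2}4 .$$
Write portfolios as $b=(h,\ell,b_m)$ with $h\in\mathbb R^{m-2}$.

The *ordinary law* $P_0$ gives $x=(\mathbf 1,1\pm\sigma,1)$ probability $(1\pm\beta)/2$. For $1\le j\le d$ and $0<|\tau|\le\delta$, the *shock law* $\nu_{j,\tau}$ is given in Table 2. All these price vectors lie in $X$.

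**Table 2.** The shock law $\nu_{j,\tau}$.

| Outcome | Probability | Price vector | Return of $b$ |
|---|---|---|---|
| Fall | $1-p$ | $(\mathbf 1+\tau M_j,\ 1-a,\ 1)$ | $1-a\ell+\tau M_j\cdot h$ |
| Rise | $p$ | $(\mathbf 1-\tau M_j,\ 1+2a,\ 1)$ | $1+2a\ell-\tau M_j\cdot h$ |

**Lemma 5.3.** *Let $P$ be a mixture of $P_0$ and $\nu_{1,\tau_1},\dots,\nu_{j,\tau_j}$, where $0\le j\le d$ and the shock laws have total weight $\bar\varepsilon\le\varepsilon_0$. Then:*

*(a) $P\in\mathcal P(\rho,\infty)$. If all $|\tau_i|=\delta$, then $P\in\mathcal P(\rho,1+16\Gamma/(\delta p))$.*

*(b) $W^*>0$, $W^+\ge0$, and $W\le5pW^*$ on $B=\{b:a\ell<2\}$.*

**Proof.** The two returns in Table 2 sum to $2+a\ell$. The rows of $M$ are linearly independent, so for fixed $\ell$ this sum can be split freely for each shock law. The best split is in the ratio $(1-p):p$.

Put $y=\sigma\ell$ and $g(y)=\frac{1+\beta}2\ln(1+y)+\frac{1-\beta}2\ln(1-y)$. Then
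$$\max_hW=(1-\bar\varepsilon)g(y)+\bar\varepsilon\big[\ln(2+a\ell)+p\ln p+(1-p)\ln(1-p)\big],\tag{3}$$
where the second term is absent if $\bar\varepsilon=0$. This is concave in $y$, with derivative
$$(1-\bar\varepsilon)\frac{\beta-y}{1-y^2}+\frac{\bar\varepsilon}{2\beta p+y}.$$
The derivative is nonnegative at $\beta$ and negative at $2\beta$. Hence an optimum exists, with $\ell^*\in[\ell_0,2\ell_0]$.

Its ordinary returns are at least $1-2\beta=\rho$. Its shock returns are at least $p(2+a\ell_0)>1$. This proves the first part of (a).

The optimal hedge is determined by
$$\tau_iM_i\cdot h=1+2a\ell^*-p(2+a\ell^*)\in[0,2a\ell^*]\qquad(i\le j).$$
If all $|\tau_i|=\delta$, these equations have a solution with $\|h\|_1\le2a\ell^*\Gamma/\delta=\ell^*$. Then
$$\|b^*\|_1\le1+2(\|h\|_1+\ell^*)\le1+8\ell_0=1+\frac{16\Gamma}{\delta p}.$$

For (b), holding stock $m$ gives $W^+\ge0$. Taking $\ell=\ell_0$ with its best hedge gives
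$$W^*\ge(1-\bar\varepsilon)g(\beta)\ge(1-\bar\varepsilon)\beta^2/2.$$
On $B$ we have $g(y)\le\beta y\le2\beta^2p$. So (3) gives $W\le4pW^*+\bar\varepsilon\ln4\le5pW^*$. ∎

### 5.4. Optimal probabilities for a known floor

**Theorem 5.2.** *For $m\ge2$, $0<\rho<1$ and $0<\theta\le1$,*
$$U_\theta(\rho,\infty)=\frac1{1+\theta(m-2)}.$$

**Proof.** By Theorem 4.1, it remains to bound $U_\theta$ from above for $m\ge3$. Take the matrix of Lemma 5.2(a), so that $d=m-2$. Fix $0<p<\theta/6$ and $\gamma>0$. Suppose a strategy has $\Pr_P(E_\theta)\ge c$ throughout $\mathcal P(\rho,\infty)$.

Starting from the ordinary law, we construct
$$P_j=(1-\varepsilon_j)P_{j-1}+\varepsilon_j\nu_{j,\tau_j},\qquad \varepsilon_j\le\varepsilon_0/d,\quad j=1,\dots,d.$$
Lemma 5.3 applies to each of these markets. So Lemma 5.1 applies to $P_{j-1}$ with $B=\{a\ell<2\}$, $w=5pW^*$ and $\phi\ge\theta-5p$.

First choose $\varepsilon_j$ small enough for that lemma. This fixes the measure $\mu$, which does not depend on $\tau_j$.

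For each $b\notin B$, the return on a fall tends to $1-a\ell\le-1$ as $\tau\to0$. By Fatou's lemma, we can choose $\tau_j>0$ so small that the integral in (2) is at least $(1-p)c\phi-2\gamma$. Since $(1-p)(\theta-5p)\ge\theta-6p$,
$$\alpha(P_j)\le\alpha(P_{j-1})-c(\theta-6p)+3\gamma.\tag{4}$$

Success in $P_d$ requires survival. Summing (4) therefore gives
$$c\le\alpha(P_d)\le1-cd(\theta-6p)+3d\gamma .$$
Letting $\gamma$ and $p$ tend to zero yields $c\le1/(1+\theta d)$. ∎

A small $\tau_j$ forces the log-optimal portfolio to hold a large hedge. A known leverage bound rules this out, but the market can still hide the sign of the hedge. This accounts for the factor of two in the next theorem.

**Theorem 5.3.** *Let $m\ge3$, $0<\rho<1$ and $1<L<\infty$.*

*(a) Put $\zeta=136\sqrt m/(\delta(L-1))$. If $\zeta<\theta\le1$, then*
$$\frac2{2+\theta(m-2)}\le U_\theta(\rho,L)\le\frac2{2+(\theta-\zeta)(m-2)}.$$

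*(b) There is an absolute constant $C$ such that, if $769\le\delta L\le m^{1/4}$, then*
$$\frac1{1+2(\delta L/\rho)^2\ln(2m)}\le U_1(\rho,L)\le\frac C{(\delta L)^2\ln m}.$$

**Proof.** The left inequalities are in Theorem 4.1. For the right ones, take a matrix with $d$ rows and cost $\Gamma$. Put $p=16\Gamma/(\delta(L-1))$, and suppose $6p<\theta$.

Repeat the proof of Theorem 5.2 with $\tau_j\in\{\delta,-\delta\}$. By Lemma 5.3, all the markets lie in $\mathcal P(\rho,L)$.

For $b\notin B$, the returns on a fall under the two signs sum to $2(1-a\ell)<0$. At least one of them is negative. So for one choice of sign, the integral in (2) is at least $\frac12(1-p)(c\phi-\gamma)$. Thus (4) holds with $c/2$ in place of $c$, and summing gives
$$U_\theta(\rho,L)\le\frac2{2+d(\theta-6p)}.\tag{5}$$

For (a), use Lemma 5.2(a). Then $d=m-2$ and $6p\le\zeta$, because $96\sqrt2<136$.

For (b), take
$$k=\big\lfloor(\delta(L-1)/768)^2\big\rfloor,\qquad s=\big\lfloor\tfrac16\ln m\big\rfloor.$$
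Both are positive, $k\le\sqrt m/768^2$, and $11^s\le m^{0.4}$. Using $(\ln m)^2\le55m^{0.1}$, we get
$$11^sks\ln(9k)\le\frac{m^{0.9}(\ln m)^2}{768^2}<m-2.$$
Lemma 5.2(b) provides $d=ks$ and $\Gamma=4\sqrt k$, so $6p\le1/2$. By (5), $U_1(\rho,L)\le4/(ks)$. Finally, $k\ge\frac12(\delta L/769)^2$ and $s\ge\frac1{12}\ln m$. ∎

### 5.5. Number of trading machines

Averaging the machines' portfolios, as DMR does, produces a single strategy, so the preceding bounds apply to it. Zhong et al. (2024) also propose a group setting in which each investor follows one machine. Accordingly, let $n$ machines share all information and randomness, but keep separate accounts with no transfers.

**Corollary 5.1.** *Consider the supremum, over such teams, of the worst-case probability that at least one machine is universal. It equals $\min\{1,n/(m-1)\}$ on $\mathcal P(\rho,\infty)$ for $0<\rho<1$. It equals 0 on $\mathcal P(0,L)$ for $L>1/\delta$.*

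**Proof.** Following one uniformly chosen machine is a strategy. Its probability of universality is at least $1/n$ times that of the team. Theorems 5.1 and 5.2 therefore give the upper bounds.

For the converse we may assume $n\le m-1$. Run Rule I with $\theta=1$ on every machine, and assign the entry levels $\kappa$ as a uniformly random $n$-element subset of $\{0,\dots,m-2\}$. On $G$, a machine with $\kappa=\lim k_t$ is a.s. universal, by the proof of Theorem 4.1. Given the market path, such a machine exists with probability $n/(m-1)$. Let $\eta\to0$. ∎

The same argument shows what knowledge of $\dim V$ is worth. With a known floor, a single investor can then set $\kappa=\max\{\dim V-1,0\}$ and be universal with probability at least $1-\eta$. This knowledge does not help in Theorem 5.1, where every constructed market has $\dim V=1$.

## 6. Conclusions

In bounded i.i.d. markets, the mere existence of a return floor gives no positive guarantee of universality once the benchmark's leverage may exceed $1/\delta$. Knowing the floor raises the optimal probability to exactly $1/(m-1)$, and $m-1$ separate accounts are then necessary and sufficient to approach certainty. Knowing a leverage bound as well gives at least $2/m$, which is the exact limit for large leverage.

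These are worst-case guarantees and do not predict performance on a particular dataset. The markets that attain them contain very rare events, and those for a known floor also contain stocks that move identically between such events. We have not optimized the constants in Theorem 5.3 or the running time of Algorithm 1. The exact value of $U_\theta(\rho,L)$ at finite $L$, and its exact order for $\delta L$ close to but below $\sqrt m$, are not determined here.
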